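# Learning Bayesian Network Optimal Classifiers from Logarithmically Many Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian network optimal classifier (BNOC) represents the true distribution with the fewest class variable parameters among networks whose class variable is a root. Sugahara, Kato, Cussens and Ueno (2026) showed that a search exponential in the number $n$ of features finds a BNOC in the large-sample limit. This study proves a finite-sample guarantee for every discrete distribution. If some BNOC has at most $k$ features in the Markov blanket of the class variable, then (1) $O((r^{2k+1}+k\log(en/k))/\Delta)$ samples and (2) $O(n^k)$ entropy evaluations suffice to learn a BNOC exactly. Here $r$ bounds the numbers of states and $\Delta$ is a Hellinger margin. We show that the exponent $k$ in (2) is optimal, and that (1) is optimal up to constant factors and the base of its exponential term. For distributions faithful to a network with hidden variables, the number of evaluations becomes linear in $n$ in the large-sample limit.

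**Keywords:** Bayesian networks; classification; structure learning; sample complexity; hidden variables

## 1 Introduction

A Bayesian network classifier gives class probabilities together with a graph that explains them. Only the probability tables of the class variable and its children enter its predictions. One may therefore hope that a classifier with few such parameters is cheap to learn, however complicated the rest of the network is.

Friedman et al. (1997) observed that a network which fits the joint distribution well can classify poorly. Many discriminative criteria followed, including the explaining-away residual (Bilmes, 2000) and order-based heuristics (Pernkopf and Bilmes, 2010). Sugahara and Ueno (2021) instead learned augmented naive Bayes classifiers exactly with the BDeu score. None of these methods is designed to minimize the *number of class variable parameters (NCP)*.

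Sugahara et al. (2024, 2026) introduced that objective, and called its minimizer a *Bayesian network optimal classifier (BNOC)*. Their main result (2026, Theorem 1 and Corollary 1) concerns the structure of least NCP among the BDeu-optimal structures of the variable-orders. This structure is a BNOC with probability tending to one. Their Theorem 4 gives the same conclusion for a penalized score, with a penalty constant that depends on the unknown distribution.

However, these results give no sample size, and their proofs use properties of strictly positive distributions. The exact search also computes $n2^n$ local scores, even when the optimal classifier is tiny. Finite-sample analyses of whole networks (Friedman and Yakhini, 1996; van de Geer and Bühlmann, 2013) do not fill the gap, nor does the sparsest permutation method (Raskutti and Uhler, 2018). They concern the entire graph, which can have exponentially many parameters when the NCP is constant.

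To remove these limitations, this study shows that a BNOC can be selected from small marginal distributions alone. The resulting method has four properties.

1. It learns a BNOC for every discrete distribution. For a fixed blanket size and margin, the sample size is logarithmic in $n$ (Theorem 2).
2. Its search is polynomial in $n$ when the optimal NCP is bounded. Asymptotically, the bound need not be known (Corollary 1).
3. For networks with hidden variables, it asymptotically needs only $2n+2+2^{m+1}$ entropies, where $m$ is the size of the true Markov boundary (Theorem 3 and Corollary 2).
4. In general, its dependence on $n$ cannot be improved, either in samples or in entropy evaluations (Theorem 4).

## 2 Background

This section fixes notation and states the published results used later.

### 2.1 Bayesian networks

Let $\mathbf V=\{X_0,\dots,X_n\}$, where each $X\in\mathbf V$ has $r_X$ states and $2\le r_X\le r$. Write $r_0=r_{X_0}$ and $q(\mathbf A)=\prod_{X\in\mathbf A}r_X$. The data are $N$ independent samples from a distribution $P$, which may have zeros. The empirical distribution, entropy and mutual information are $\hat P$, $\hat H$ and $\hat I$. Subscripts denote marginals, and logarithms are natural.

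The Hellinger distance is defined by $h(P,Q)^2=\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$. It is a metric, and

$$h(P,Q)^2\le \mathrm{KL}(P\|Q),\qquad \|P-Q\|_1\le 2h(P,Q).\tag{1}$$

For a directed acyclic graph (DAG) $G$, let $\Pi_X$ be the parent set of $X$ and $G[\mathbf A]$ the subgraph induced by $\mathbf A$. Let $\mathcal M(G)$ be the compact set of distributions that factorize according to $G$. The DAG is an *I-map* if its d-separations are conditional independences of $P$. It is *consistent* with a variable-order $\sigma$ if each $\Pi_X$ lies in the set $\mathbf{Pre}_X$ of predecessors of $X$.

**Proposition 1** (Lauritzen et al., 1990) *For a DAG $G$ consistent with $\sigma$, the following are equivalent: (a) $G$ is an I-map; (b) $P\in\mathcal M(G)$; (c) $X\perp\!\!\!\perp \mathbf{Pre}_X\setminus\Pi_X\mid\Pi_X$ for every $X$.*

By weak union, an I-map consistent with $\sigma$ therefore satisfies

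$$Y\in\mathbf{Pre}_X\ \text{ and }\ X\not\perp\!\!\!\perp Y\mid \mathbf{Pre}_X\setminus\{Y\}\quad\Longrightarrow\quad Y\in\Pi_X.\tag{2}$$

**Proposition 2** (Agrawal, 2020, Theorem I.3) *For a distribution $P$ on $s$ points and $0\le t<N$, we have $E\exp(t\,\mathrm{KL}(\hat P\|P))\le(1-t/N)^{-(s-1)}$.*

Taking $t=N/2$ and applying Markov's inequality gives

$$\Pr\big(\mathrm{KL}(\hat P\|P)>\eta\big)\le 2^{s}e^{-N\eta/2}.\tag{3}$$

### 2.2 Bayesian network optimal classifiers

The class variable is $X_0$ and the features are $\mathbf F=\mathbf V\setminus\{X_0\}$. For $\mathbf A\subseteq\mathbf F$, put $\mathbf A^+=\mathbf A\cup\{X_0\}$.

A *class-rooted DAG (CRDAG)* is one in which $X_0$ has no parent. Let $\mathrm{Ch}(G)$ be the set of children of $X_0$; below, "child" means a member of this set unless stated otherwise. The *blanket* $\mathrm{MB}(G)$ consists of the children and their feature parents. The factors that contain $X_0$ involve no other feature, so

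$$X_0\perp\!\!\!\perp \mathbf F\setminus \mathrm{MB}(G)\mid \mathrm{MB}(G)\quad\text{under every }Q\in\mathcal M(G).\tag{4}$$

The NCP of a CRDAG is

$$\mathrm{NCP}(G)=r_0-1+\sum_{X\in\mathrm{Ch}(G)}(r_X-1)\,q(\Pi_X).$$

**Definition 1** BNOC (Sugahara et al., 2026)
*A BNOC structure is an I-map CRDAG of least NCP.*

We write $K$ for this least NCP, and $k^*$ for the smallest blanket size of a BNOC structure.

The BDeu procedure does need positivity, as an observation of Kayaalp and Cooper (2002) shows. Let $n=1$, let both variables be binary and almost surely constant, and let $\alpha$ be the equivalent sample size. The BDeu factors of $X_1$ without and with the edge are

$$\prod_{i=0}^{N-1}\frac{\alpha/2+i}{\alpha+i}\qquad\text{and}\qquad\prod_{i=0}^{N-1}\frac{\alpha/4+i}{\alpha/2+i}.$$

The second is larger for all $N\ge2$. The selected structure thus has NCP $3$, whereas $K=1$.

## 3 Local Class-Rooted DAGs

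A feature that is not a child contributes nothing to the NCP, whatever its parents are. This suggests the following class of structures.

**Definition 2** Local CRDAGs
*Let $\mathbf W\subseteq\mathbf F$, and let $\sigma$ list $X_0$, then $\mathbf W$, then $\mathbf F\setminus\mathbf W$. Put $\mathbf A_X=\mathbf{Pre}_X\setminus\{X_0\}$. A CRDAG consistent with $\sigma$ is* local with core $\mathbf W$ *if all children lie in $\mathbf W$ and $\Pi_X=\mathbf A_X$ for every feature $X$ that is not a child.*

The core and the order are regarded as part of a local CRDAG. The large tables of the non-children are not used in classification and are never estimated. We score a local CRDAG by

$$J(G)=\sum_{X\in\mathrm{Ch}(G)}\big[\hat H(X\mid\mathbf A_X)-\hat H(X\mid\Pi_X)\big],$$

which depends only on the data for $\mathbf W^+$.

A summand of $J$ equals $\hat I(X;X_0)+\hat I(X;\Pi_X\setminus\{X_0\}\mid X_0)-\hat I(X;\mathbf A_X)$. It is thus related to the explaining-away residual of Bilmes (2000). Taking the last term over all preceding features is what makes identity (5) below exact.

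Put $\kappa(b)=\lfloor (b+1)/r_0\rfloor-1$.

**Theorem 1** *The following hold for every distribution $P$.*

1. *For every I-map CRDAG $G$, there is a local I-map with core $\mathrm{MB}(G)$ that has the same children, with the same parent sets. Moreover, $|\mathrm{MB}(G)|\le\kappa(\mathrm{NCP}(G))$. In particular, $k^*\le\kappa(K)$.*
2. *If $G$ is local with core $\mathbf W$ and $\mathbf W\subseteq\mathbf U\subseteq\mathbf F$, then*

$$\min_{Q\in\mathcal M(G[\mathbf U^+])}\mathrm{KL}(\hat P_{\mathbf U^+}\|Q)=\hat I(X_0;\mathbf U)-J(G).\tag{5}$$

All proofs are collected in the appendix. By (5), comparing two scores amounts to comparing two likelihoods on the union of the two cores.

## 4 Dynamic Programming for Learning BNOC

Let $g(\mathbf W,b)$ be the largest score of a local CRDAG with core $\mathbf W$ and NCP at most $b$. Then $g(\mathbf W,b)=-\infty$ for $b<r_0-1$, and $g(\emptyset,b)=0$ for $b\ge r_0-1$.

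As in Silander and Myllymäki (2006), we branch on the last variable $X$ of the core. It is either a non-child or a child with some set $\mathbf C$ of feature parents. With $\mathbf A=\mathbf W\setminus\{X\}$, this gives

$$g(\mathbf W,b)=\max_{X\in\mathbf W}\max\Big\{g(\mathbf A,b),\ \max_{\mathbf C\subseteq\mathbf A}\big[g\big(\mathbf A,b-(r_X-1)q(\mathbf C^+)\big)+\hat H(X\mid\mathbf A)-\hat H(X\mid\mathbf C^+)\big]\Big\}.\tag{6}$$

**Algorithm 1** (input: the data, an integer $k\le n$ and a tolerance $\eta$)

1. Compute $I_k=\max_{|\mathbf W|=k}\hat I(X_0;\mathbf W)$.
2. For $b=r_0-1,r_0,\dots$, evaluate $g(\mathbf W,b)$ for all $|\mathbf W|\le\min\{k,\kappa(b)\}$, storing every value computed. As soon as some $g(\mathbf W,b)\ge I_k-\eta$, return a local CRDAG $\hat G$ attaining it.

The algorithm always stops, because the complete graph on a core attaining $I_k$ has score $I_k$.

Exact recovery requires $P$ to be separated from incorrect competitors.

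**Definition 3** Margin
*The margin $\Delta_k$ is the minimum of $h(P,Q)^2$ over $Q\in\mathcal M(G)$ and over local CRDAGs $G$ that have core size at most $k$, have NCP at most $K$, and are not I-maps. If there is no such $G$, put $\Delta_k=2$.*

By compactness, $\Delta_k>0$ for every $P$. A weak dependence among features matters only if it makes one of these small competitors nearly correct.

Put $\beta_k=\sum_{j\le k}\binom nj$, so that $\beta_k\le(en/k)^k$ for $1\le k\le n$. The main result is as follows.

**Theorem 2** *Let $P$ be any distribution, let $k^*\le k\le n$ and $0<\delta<1$, and run Algorithm 1 with*

$$\eta=\frac2N\Big(r^{2k+1}+\log\frac{\beta_k}{\delta}\Big).$$

*With probability at least $1-\delta$, all of the following hold.*

1. *$\mathrm{NCP}(\hat G)\le K$. With maximum likelihood parameters, the classification error of $\hat G$ exceeds the Bayes error by at most $5\sqrt\eta$.*
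2. *$\hat G$ is a BNOC structure, provided that*

$$N\ge\frac{12}{\Delta_k}\Big(r^{2k+1}+\log\frac{\beta_k}{\delta}\Big).\tag{7}$$

3. *At most $2\beta_k$ entropies are evaluated. With $k'=\min\{k,\kappa(K)\}$, Step 2 uses at most $2\beta_{k'}$ of them and $O(K3^{k'}\beta_{k'})$ arithmetic operations.*

Part 1 needs no margin. The choice $k=n$ is always admissible, and Step 1 then has a single term. This gives a limit theorem that requires no knowledge of $P$.

**Corollary 1** *Take $k=n$ and $\delta=N^{-2}$. For every $P$, almost surely for all large $N$, Algorithm 1 returns a BNOC structure after evaluating at most $2\beta_{\kappa(K)}+2$ entropies.*

Compared with Corollary 1 of Sugahara et al. (2026), positivity is removed and the convergence is almost sure. For fixed $K$, the $n2^n$ local scores are replaced by $O(n^{\kappa(K)})$ entropies.

## 5 Learning BNOC with Hidden Variables

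The factor $n^k$ comes from the search for the core. A natural guess for the core is the true Markov boundary

$$\mathbf M=\{X\in\mathbf F: X_0\not\perp\!\!\!\perp X\mid\mathbf F\setminus\{X\}\}.$$

This guess can be wrong even for positive distributions. In Construction II of the appendix, every BNOC uses features outside $\mathbf M$. It is correct, however, for a broad part of the class studied by Chickering and Meek (2002) and Richardson and Spirtes (2002).

**Definition 4** Faithfulness with hidden and selection variables
*Let $\Gamma$ be a DAG on the disjoint union of $\mathbf V$, hidden variables $\mathbf L$ and selection variables $\mathbf S$. The distribution $P$ is* faithful *to $\Gamma$ if, for disjoint $\mathbf A,\mathbf B,\mathbf C\subseteq\mathbf V$, we have $\mathbf A\perp\!\!\!\perp\mathbf B\mid\mathbf C$ exactly when $\mathbf C\cup\mathbf S$ d-separates $\mathbf A$ from $\mathbf B$ in $\Gamma$.*

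**Theorem 3** *Let $P$ be faithful to $\Gamma$, and suppose that $X_0$ is not an ancestor of a selection variable. Then every BNOC structure has blanket exactly $\mathbf M$.*

The hidden variables may lie anywhere in $\Gamma$, and the ancestor condition is vacuous when $\mathbf S=\emptyset$.

**Corollary 2** *Assume the hypotheses of Theorem 3, take $\eta$ as in Corollary 1, and let $\hat{\mathbf M}=\{X:\hat I(X_0;X\mid\mathbf F\setminus\{X\})>\eta\}$. Apply the procedure of Corollary 1 to $\hat{\mathbf M}^+$, and append each remaining feature with all preceding features as parents. Almost surely for all large $N$, the result is a BNOC structure, and at most $2n+2+2^{|\mathbf M|+1}$ entropies are evaluated.*

## 6 Lower Bounds for Learning BNOC

Let $\mathcal P(n,k,\Delta)$ consist of the distributions with $n$ features, $r\le4$, $k^*=k$, $K=6k+1$ and $\Delta_k\ge\Delta$. A possibly randomized algorithm *succeeds* on a class if it returns a BNOC structure with probability at least $2/3$ for each member.

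An *entropy-based* algorithm sees $P$ only through the exact entropies of adaptively chosen subsets of $\mathbf V$, of any size. The limit of a local log BDeu or BIC score divided by $N$ is determined by two entropies. A conditional independence query is determined by four.

**Theorem 4** *Let $k\ge2$, $n\ge2k$ and $\ell=\lfloor n/k\rfloor$.*

1. *If $0<\Delta\le n^{-2k}/64$, every algorithm that succeeds on $\mathcal P(n,k,\Delta)$ from $N$ samples has*

$$N\ge\frac{2^{k/2}+k\log\ell}{1152\,\Delta}.$$

2. *Every entropy-based algorithm that succeeds on $\bigcup_{\Delta>0}\mathcal P(n,k,\Delta)$ evaluates at least $\frac23\ell^k-1$ entropies in the worst case. If $n\ge4k$, at least $\frac23(\ell-2)^k-1$ are needed on the strictly positive distributions with $r\le8$, $k^*=3k$ and $K=118k+1$.*
3. *Under the randomized exponential time hypothesis, no algorithm with access to samples succeeds on all classes $\mathcal P(n,k,\Delta)$ in time $f(k)(n/\Delta)^{o(k)}$, for any computable $f$.*

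For fixed $k$, the optimal number of entropy evaluations is therefore $\Theta(n^k)$. Part 1 shows that (7) must contain both a term of order $k\log(n/k)/\Delta$ and a term exponential in $k$.

## 7 Conclusions

We showed that a BNOC can be learned for every discrete distribution by comparing small marginals. For a fixed blanket size and margin, the sample size is logarithmic and the search polynomial in the number of features. Both dependences are optimal. For networks with hidden variables, the search can be confined to the true Markov boundary.

The logarithmic sample bound requires an upper bound on $k^*$ as input. The sample lower bound is proved for small margins, and the best base of the exponential term in (7) remains open. An empirical comparison with BDeu-based methods is left for future work.

## Appendix A.

This appendix proves Theorems 1–4 and the corollaries. We start with a formula for the NCP.

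For any DAG $G$ on $\mathbf V$, let $\mathcal C(G)$ be the family of sets $\mathbf T\subseteq\mathbf F$ such that some element of $\mathbf T^+$ has all the other elements of $\mathbf T^+$ as parents. This is the part of the characteristic imset (Studený et al., 2010) that involves $X_0$.

**Lemma 1** *For every CRDAG $G$, the union of $\mathcal C(G)$ is $\mathrm{MB}(G)$, and*

$$\frac{\mathrm{NCP}(G)+1}{r_0}=\sum_{\mathbf T\in\mathcal C(G)}\ \prod_{X\in\mathbf T}(r_X-1)\ \ge\ 1+\sum_{X\in\mathrm{MB}(G)}(r_X-1).$$

**Proof** The empty set belongs to $\mathcal C(G)$. The other members are the sets $\{X\}\cup\mathbf C$ with $X\in\mathrm{Ch}(G)$ and $\mathbf C\subseteq\Pi_X\setminus\{X_0\}$. This representation is unique by acyclicity, and it identifies the union.

The equality follows from $\sum_{\mathbf C\subseteq\mathbf A}\prod_{Y\in\mathbf C}(r_Y-1)=q(\mathbf A)$. For the inequality, keep the terms with $|\mathbf C|\le1$ and use $(r_X-1)(r_Y-1)\ge r_Y-1$. ■

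**Proof of Theorem 1**

*Part 1.* The size bound follows from Lemma 1. Put $\mathbf W=\mathrm{MB}(G)$, and let $G$ be consistent with an order $\sigma$ that starts with $X_0$. Form a new order by listing $X_0$, then $\mathbf W$ in the order $\sigma$, then the rest. Keep the parent sets of the children, and give every other feature all preceding features as parents. We check condition (c) of Proposition 1.

- Let $X$ be a child. Its new predecessors contain $\Pi_X$ and are among its old predecessors, so (c) is inherited.
- Let $X\in\mathbf W$ be a non-child. Let $\mathbf A$ be the set of features up to and including $X$ in $\sigma$, and put $\mathbf C=\mathrm{MB}(G[\mathbf A^+])$. Since $P_{\mathbf A^+}\in\mathcal M(G[\mathbf A^+])$, (4) gives $X_0\perp\!\!\!\perp\mathbf A\setminus\mathbf C\mid\mathbf C$. The variable $X$ is neither a child nor a parent of an earlier variable, so $\mathbf C\subseteq(\mathbf A\cap\mathbf W)\setminus\{X\}$. Decomposition and weak union give $X\perp\!\!\!\perp X_0\mid(\mathbf A\cap\mathbf W)\setminus\{X\}$, which is (c).
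- Let $X\notin\mathbf W$. Its new predecessors contain $\mathbf W$, so (c) follows from (4) by decomposition and weak union.

*Part 2.* The minimum is attained at the maximum likelihood parameters. It equals the sum of the empirical entropies of the variables given their parents in $G[\mathbf U^+]$, minus $\hat H(\mathbf U^+)$.

In that graph, a non-child feature $X$ has parents $\mathbf A_X\cap\mathbf U$. For a child, $\mathbf A_X\subseteq\mathbf U$. The chain rule gives $\sum_{X\in\mathbf U}\hat H(X\mid\mathbf A_X\cap\mathbf U)=\hat H(\mathbf U)$. Hence the minimum is

$$\hat H(X_0)+\hat H(\mathbf U)-J(G)-\hat H(\mathbf U^+)=\hat I(X_0;\mathbf U)-J(G).\qquad■$$

**Proof of Theorem 2**

By Theorem 1, there is a local BNOC structure $G^*$ whose core $\mathbf W^*$ is its blanket and has size $k^*\le\min\{k,\kappa(K)\}$. Let $\mathcal E$ be the event that

$$\mathrm{KL}(\hat P_{\mathbf U^+}\|P_{\mathbf U^+})\le\eta\quad\text{for all }\mathbf U=\mathbf W\cup\mathbf W^*\text{ with }|\mathbf W|\le k.$$

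There are at most $\beta_k$ such sets, and each has $q(\mathbf U^+)\le r^{2k+1}$. By (3), $\Pr(\mathcal E)\ge1-\delta$. Assume $\mathcal E$ from now on.

*The algorithm stops with $b\le K$.* For each such $\mathbf U$, we have $P_{\mathbf U^+}\in\mathcal M(G^*[\mathbf U^+])$. Indeed, the marginal on the initial segment $(\mathbf W^*)^+$ factorizes, and $X_0\perp\!\!\!\perp\mathbf U\setminus\mathbf W^*\mid\mathbf W^*$ by (4). Applying (5) to $\mathbf U$ and to $\mathbf W^*$ gives

$$\hat I(X_0;\mathbf U)-\eta\ \le\ J(G^*)\ \le\ \hat I(X_0;\mathbf W^*)\ \le\ I_k.\tag{8}$$

Choosing $\mathbf W$ to attain $I_k$ shows that $J(G^*)\ge I_k-\eta$. Thus $G^*$ is acceptable at $b=K$, and $\mathrm{NCP}(\hat G)\le K$.

*The output fits $P$.* Now let $\mathbf W$ be the core of $\hat G$ and $\mathbf U=\mathbf W\cup\mathbf W^*$. Let $Q$ be the maximum likelihood fit of $\hat G[\mathbf U^+]$, with arbitrary table rows for unobserved parent configurations. By (5), (8) and the stopping rule,

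$$\mathrm{KL}(\hat P_{\mathbf U^+}\|Q)=\hat I(X_0;\mathbf U)-J(\hat G)\le(I_k+\eta)-(I_k-\eta)=2\eta.$$

The triangle inequality and (1) give

$$h(P_{\mathbf U^+},Q)\le(1+\sqrt2)\sqrt\eta.\tag{9}$$

*Part 1.* Since $X_0\perp\!\!\!\perp\mathbf F\setminus\mathbf U\mid\mathbf U$, some Bayes classifier $c^*$ depends only on the configuration $u$ of $\mathbf U$. The learned classifier $\hat c$ maximizes $Q(\cdot,u)$, because the factors of non-children do not involve $X_0$. Its excess error is therefore

$$\sum_{u:\,\hat c(u)\ne c^*(u)}\big[P(c^*(u),u)-P(\hat c(u),u)\big]\le\|P_{\mathbf U^+}-Q\|_1\le2(1+\sqrt2)\sqrt\eta<5\sqrt\eta.$$

*Part 2.* Extend $Q$ to $\mathbf V$ by $\tilde Q(x)=Q(x_{\mathbf U^+})P(x_{\mathbf F\setminus\mathbf U}\mid x_{\mathbf U})$, using any version of the conditional distribution. Then $\tilde Q$ is the product of $Q_{\mathbf W^+}$ and a conditional distribution of $\mathbf F\setminus\mathbf W$ given $\mathbf W$. Features outside the core have all preceding features as parents, so $\tilde Q\in\mathcal M(\hat G)$.

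The same extension turns $P_{\mathbf U^+}$ into $P$. Hence, by (9) and (7),

$$h(P,\tilde Q)^2=h(P_{\mathbf U^+},Q)^2<6\eta\le\Delta_k.$$

By Definition 3, $\hat G$ is an I-map. Its NCP is at most $K$, so it is a BNOC structure.

*Part 3.* Only the entropies of $\mathbf A$ and $\mathbf A^+$ with $|\mathbf A|\le k$ occur, and $|\mathbf A|\le k'$ in Step 2. That step fills at most $K\beta_{k'}$ entries. Each takes $O(1+k'2^{k'})=O(3^{k'})$ operations by (6). ■

**Proof of Corollary 1** With $\delta=N^{-2}$, condition (7) holds for all large $N$, and the failure probabilities are summable. The Borel–Cantelli lemma applies. Step 1 adds only $\hat H(\mathbf F)$ and $\hat H(\mathbf V)$ to the entropies counted for Step 2. ■

**Proof of Theorem 3**

For $\mathbf U\subseteq\mathbf V$, let $\mathrm{An}(\mathbf U)$ consist of $\mathbf U\cup\mathbf S$ and all their ancestors in $\Gamma$. Let $\Gamma_{\mathbf U}$ be the moral graph of $\Gamma[\mathrm{An}(\mathbf U)]$. The moralization criterion (Lauritzen et al., 1990) and faithfulness give, for distinct $X,Y\in\mathbf U$,

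$$X\not\perp\!\!\!\perp Y\mid\mathbf U\setminus\{X,Y\}\iff\Gamma_{\mathbf U}\text{ has an }X\text{–}Y\text{ path with interior outside }\mathbf U\cup\mathbf S.\tag{10}$$

Let $G$ be a BNOC structure consistent with $\sigma$. Let $\mathbf U_i$ be the set of the first $i$ variables of $\sigma$, with $\mathbf U_0=\emptyset$, and put $\mathbf D_i=\mathrm{An}(\mathbf U_i)\cap\mathbf V$. Let $\tau$ list $\mathbf D_0,\ \mathbf D_1\setminus\mathbf D_0,\ \mathbf D_2\setminus\mathbf D_1,\dots$, each block in a topological order of $\Gamma$. In $\tau$, no variable is an ancestor of an earlier one.

Define $G_\tau$ by making a $\tau$-predecessor $Y$ a parent of $X$ exactly when $X$ and $Y$ are dependent given the other $\tau$-predecessors of $X$. Since d-separation has the intersection property (Pearl, 1988), $G_\tau$ satisfies condition (c) of Proposition 1 and is an I-map.

*Claim: every $\mathbf T\in\mathcal C(G_\tau)$ belongs to $\mathcal C(G)$ and is contained in $\mathbf M$.*

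Let $Z$ be the $\tau$-last element of $\mathbf T^+$, and let $\mathbf A$ be the initial segment of $\tau$ ending at $Z$. By hypothesis $X_0\notin\mathbf D_0$, so $Z\notin\mathbf D_0$. Consequently $\mathrm{An}(\mathbf A)\cap\mathbf V=\mathbf A$, and $Z$ is a sink of $\Gamma[\mathrm{An}(\mathbf A)]$. The neighbors of $Z$ in $\Gamma_{\mathbf A}$ are thus its parents in $\Gamma$, and they are pairwise adjacent.

Every other element of $\mathbf T^+$ is a parent of $Z$ in $G_\tau$. By (10), it is joined to $Z$ in $\Gamma_{\mathbf A}$ by a path with interior in $\mathbf L$. Two such paths can be concatenated, bypassing $Z$. Hence any two elements of $\mathbf T^+$ are joined in $\Gamma_{\mathbf A}$ by a path with interior in $\mathbf L$.

Let $X$ be the $\sigma$-last element of $\mathbf T^+$, in position $i$. Then $Z\in\mathbf U_i\subseteq\mathbf D_i$. Since $\mathbf D_i$ is an initial segment of $\tau$, we get $\mathbf A\subseteq\mathbf D_i$, so $\Gamma_{\mathbf A}$ is a subgraph of $\Gamma_{\mathbf U_i}$. By (10) and (2), all other elements of $\mathbf T^+$ are parents of $X$ in $G$. Thus $\mathbf T\in\mathcal C(G)$. Applying (10) with $\mathbf U=\mathbf V$ gives $\mathbf T\subseteq\mathbf M$, which proves the claim.

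Next we make $G_\tau$ class-rooted (compare Mihaljević et al., 2018). Let $\mathbf C$ be the parent set of $X_0$ in $G_\tau$, and let $\mathbf B$ be the set of its other predecessors. Reorder this initial segment as $X_0,\mathbf C,\mathbf B$. Give each variable of $\mathbf C$ all its predecessors as parents, and each variable of $\mathbf B$ all preceding features. Leave the later parent sets unchanged.

The resulting CRDAG $G'$ is an I-map because $X_0\perp\!\!\!\perp\mathbf B\mid\mathbf C$. Also $\mathcal C(G')=\mathcal C(G_\tau)$, since in both graphs the initial segment contributes exactly the subsets of $\mathbf C$.

By the claim, $\mathcal C(G')\subseteq\mathcal C(G)$. All terms in Lemma 1 are positive and $G$ is optimal, so the two families are equal. Therefore $\mathrm{MB}(G)\subseteq\mathbf M$. The reverse inclusion follows from (4) by weak union. ■

**Proof of Corollary 2** Almost surely, $\mathrm{KL}(\hat P\|P)\le\eta$ for all large $N$. The quantity $\hat I(X_0;X\mid\mathbf F\setminus\{X\})$ is the least divergence from $\hat P$ to a distribution with the corresponding independence. It is thus eventually at most $\eta$ for $X\notin\mathbf M$. For $X\in\mathbf M$ it has a positive limit, whereas $\eta\to0$. So eventually $\hat{\mathbf M}=\mathbf M$, at a cost of $2n+2$ entropies.

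By Theorems 1 and 3, the marginal on $\mathbf M^+$ has an I-map CRDAG with NCP $K$. By Theorem 3 and (4), $X_0\perp\!\!\!\perp\mathbf F\setminus\mathbf M\mid\mathbf M$. Appending the remaining features to an I-map CRDAG of this marginal therefore gives an I-map with the same NCP. Corollary 1 and Theorem 2(3), applied on $\mathbf M^+$, finish the proof. ■

The lower bounds use two constructions. Each has $k$ nonempty groups of features $Z_{i,a}$, where $i$ indexes the group. A *transversal* contains one feature from each group. The feature $Z_{i,a}$ carries a sign $B_{i,a}\in\{\pm1\}$. The signs have a strictly positive joint distribution $R$ and are independent of all other ingredients. A transversal is *free* if its signs are mutually independent. Independent fair bits are added as features to bring the total to $n$.

**Construction I.** Let $X_0$ be uniform on $\{\pm1\}$. Given $X_0$, let $Y_1,\dots,Y_k\in\{\pm1\}$ be independent, each equal to $X_0$ with probability $3/4$. Put $Z_{i,a}=(Y_i,B_{i,a})$.

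**Construction II.** Let each group have size $t$. Consider the undirected graph formed by the $k$ cycles

$$X_0-Y_{i,0}-Y_{i,1}-\dots-Y_{i,t+1}-X_0 .$$

Give its vertices $\pm1$ values with probability proportional to $\prod_{uv}(1+\rho_{uv}y_uy_v)$, where the product is over edges and $|\rho_{uv}|<1$.

Choose $\rho$ so that two vertices are dependent given any set that does not separate them. Such a choice exists. Each independence is a system of polynomial equations in $\rho$, and it fails when $\rho$ is $1/2$ on a connecting path and $0$ elsewhere. It thus holds only on a null set.

Put $Z_{i,a}=(Y_{i,a},B_{i,a})$ for $1\le a\le t$. The *end features* $Z_{i,0}$ and $Z_{i,t+1}$ belong to no group. They consist of $Y_{i,0}$ and $Y_{i,t+1}$, each with two private fair bits, and so have eight states. The resulting distribution is strictly positive.

**Lemma 2** *Suppose that some transversal is free.*

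1. *In Construction I, $K=6k+1$, and the blanket of every BNOC structure is a free transversal.*
2. *In Construction I, let $0<\varepsilon\le3^{-k}$. Suppose that each non-free transversal admits two $\pm1$-valued functions of disjoint sets of its signs with covariance $\varepsilon$. Then $\Delta_k\ge\varepsilon^2/64$.*
3. *In Construction II, $K=118k+1$, and the blanket of every BNOC structure consists of the end features and a free transversal.*

**Proof**

*Part 1.* Consider the local CRDAG that is naive Bayes on a free transversal. Its core features are independent given $X_0$. They determine every $Y_i$, so the remaining features are independent of $X_0$ given the core. This CRDAG is thus an I-map, and its NCP is $6k+1$.

Any CRDAG $G$ with $\mathrm{NCP}(G)\le6k+1$ falls into one of two cases.

(i) The blanket misses a group $i$. Under $P$, the class odds given the blanket then lie in $[3^{1-k},3^{k-1}]$, so the conditional variance of $X_0$ is at least $3^{1-k}$. Hence

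$$E\,\mathrm{Cov}(X_0,Y_i\mid\mathrm{MB}(G))=\tfrac12E\,\mathrm{Var}(X_0\mid\mathrm{MB}(G))\ge3^{-k}.\tag{11}$$

By (4), $G$ is not an I-map.

(ii) The blanket meets every group. By Lemma 1, it is then a transversal. If the child $X$ has $j_X$ feature parents, we have $\sum_X4^{j_X}\le k\le\sum_X(1+j_X)$. Hence every $j_X$ is zero, and $G$ is naive Bayes on this transversal. It can be an I-map only if the transversal is free.

*Part 2.* For $\pm1$-valued $\xi,\zeta$ and a discrete variable $C$, let $\Psi(Q)=E_Q\mathrm{Cov}_Q(\xi,\zeta\mid C)$. A value of $C$ with joint $2\times2$ table $(a,b;c,d)$ contributes $4(ad-bc)/(a+b+c+d)$. The derivative of this expression in $a$ is

$$\frac{4(b+d)(c+d)}{(a+b+c+d)^2}\in[0,4].$$

By symmetry, all four derivatives have absolute value at most $4$. Therefore

$$|\Psi(P)-\Psi(Q)|\le4\|P-Q\|_1\le8h(P,Q).$$

Let $G$ be a competitor in Definition 3 and $Q\in\mathcal M(G)$. In case (i), take $(\xi,\zeta,C)$ as in (11). In case (ii), the core equals the transversal, which is not free because $G$ is not an I-map. Take the two given functions and $C=X_0$. In both cases $\Psi(Q)=0$ and $\Psi(P)\ge\varepsilon$, so $h(P,Q)\ge\varepsilon/8$.

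*Part 3.* Take a free transversal $\{Z_{i,a_i}\}$. Form the local CRDAG whose core consists of it and the end features. Give $Z_{i,a_i}$ the parent $X_0$, and give both end features of cycle $i$ the parents $X_0$ and $Z_{i,a_i}$. Separation in the cycles and freeness show that this is an I-map. Its NCP is $1+k(3\cdot2+2\cdot7\cdot8)=118k+1$.

Conversely, let $G$ be an I-map CRDAG, consistent with an order $\sigma$ starting at $X_0$. Conditional mutual information adds over independent components, so dependences among $X_0$ and the $Y_{i,a}$ pass to the features. By (2), two variables are adjacent in $G$ whenever the cycles join them by a path whose interior comes after both in $\sigma$. This is the fill-path argument of Rose et al. (1976).

In the sequence $Z_{i,0},\dots,Z_{i,t+1}$, mark each variable that precedes in $\sigma$ everything to its left or everything to its right. Both ends and the earliest variable are marked. Each marked variable is joined to $X_0$ through later variables, so it is a child. Consecutive marked variables are also joined through later variables. The marked variables thus form a path in $G$, directed away from the earliest one.

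Their contribution to the NCP is consequently at least

$$2\Big(\sum_{X}(r_X-1)+\sum_{XY}(r_X-1)(r_Y-1)\Big),$$

with sums over the vertices and edges of this path. If the path has $j$ interior vertices, this equals $126$ for $j=0$ and $94+24j$ for $j\ge1$. It is at least $118$, with equality only for $j=1$. Hence $K=118k+1$.

If $\mathrm{NCP}(G)=K$, then $j=1$ in every cycle, there are no further children, and the children have no further parents. The marked interior variables form a transversal and are mutually independent given $X_0$. That transversal is therefore free. ■

**Proof of Theorem 4**

For a set $A$ of signs, let $\chi_A(b)$ be their product. We identify a transversal with its set of signs.

*Part 1.* Put $\varepsilon=8\sqrt\Delta$. Then $\varepsilon\le n^{-k}\le\min\{3^{-k},1/(2\ell^k)\}$.

First use Construction I with groups of size $\ell$. For each transversal $T$, let

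$$R_T(b)=2^{-k\ell}\Big(1+\varepsilon\sum_{T'\ne T}\chi_{T'}(b)\Big),$$

where $T'$ runs over transversals. Let $R_0$ include the term for $T$ as well.

Under $R_T$, only $T$ is free. In any other transversal, one sign and the product of the others have covariance $\varepsilon$. By Lemma 2, the distribution belongs to $\mathcal P(n,k,\Delta)$, and any BNOC structure reveals $T$.

Since $R_0\ge2^{-k\ell}/2$, we have $\mathrm{KL}(R_T\|R_0)\le\chi^2(R_T\|R_0)\le2\varepsilon^2$. Fano's inequality gives

$$\frac23\le\frac{2N\varepsilon^2+\log2}{k\log\ell}.$$

As $\ell^k\ge4$, it follows that $12N\varepsilon^2\ge k\log\ell$, that is,

$$768N\Delta\ge k\log\ell.\tag{12}$$

Next we use the mixture method of Paninski (2008). In Construction I, let the first group have two features and every other group one. For $a\in\{1,2\}$ and $\phi:\{\pm1\}^{k-2}\to\{\pm1\}$, let

$$R_{a,\phi}(b)=2^{-k-1}\big(1+\varepsilon\,b_{1,a}\,b_{2,1}\,\phi(b_{3,1},\dots,b_{k,1})\big).$$

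Only the transversal avoiding $Z_{1,a}$ is free. In the other, $b_{1,a}$ and $b_{2,1}\phi$ have covariance $\varepsilon$. So the distribution belongs to $\mathcal P(n,k,\Delta)$, and any BNOC structure reveals $a$.

Let $Q_a$ be the average of $R_{a,\phi}^{\otimes N}$ over uniform $\phi$. Let $Q_0$ be uniform, and put $s=2^{k-2}$. With $\phi,\phi'$ independent,

$$1+\chi^2(Q_a\|Q_0)=E\Big(1+\frac{\varepsilon^2}{s}\sum_z\phi(z)\phi'(z)\Big)^N\le\cosh(N\varepsilon^2/s)^s\le e^{N^2\varepsilon^4/(2s)}.$$

Suppose that $N\varepsilon^2\le\sqrt s/3$. Then $\chi^2(Q_a\|Q_0)<1/16$, so each $Q_a$ is within total variation $1/8$ of $Q_0$. But success requires total variation at least $1/3$ between $Q_1$ and $Q_2$, a contradiction. Hence $384N\Delta>2^{k/2}$. Adding (12) proves Part 1.

*Part 2.* Take groups of size $t\ge2$. We construct distributions $R_0$ and $R_T$ such that $T$ is the only free transversal of $R_T$, and every set of signs other than $T$ has the same entropy under $R_T$ and $R_0$.

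Consider

$$R_{u,v}(b)=2^{-kt}\Big(1+\sum_{T}u_T\chi_T(b)+\sum_{|A|>k}v_A\chi_A(b)\Big),$$

where $T$ runs over transversals. Let $H_A(u,v)$ be the entropy of the signs in $A$. It depends only on the coefficients indexed by subsets of $A$. For $|A|>k$ it is strictly concave in $v_A$, so $\partial H_A/\partial v_A$ vanishes for at most one value of $v_A$ when the other coefficients are fixed.

Choose the coordinates of $v^\circ$ in order of increasing $|A|$, with $|v_A^\circ|<2^{-kt-1}$, so that all these derivatives are nonzero at $(0,v^\circ)$. There $R_{u,v}$ is strictly positive, and the Jacobian of $v\mapsto(H_A)_{|A|>k}$ is triangular and invertible. The implicit function theorem gives, for all small $u$, a vector $v(u)$ such that $R_{u,v(u)}$ is strictly positive and

$$H_A(u,v(u))=H_A(0,v^\circ)\qquad\text{for all }|A|>k.$$

For a small $\varepsilon>0$, let $R_0$ correspond to $u\equiv\varepsilon$. Let $R_T$ correspond to the same $u$ with $u_T$ changed to $0$. A set of at most $k$ signs is uniform unless it is a transversal $T'$, in which case its distribution is $2^{-k}(1+u_{T'}\chi_{T'})$. Both required properties follow.

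In either construction, the entropy of a set of variables is the entropy of its signs plus a term that does not depend on $R$. Each query therefore distinguishes $R_0$ from at most one $R_T$.

Suppose that an algorithm makes at most $s$ queries. Fix its random seed, and run it for up to $s$ queries with the answers of $R_0$. For all but at most $s$ transversals $T$, its run under $R_T$ is identical. By Lemma 2, the common output is correct for at most one of them. Averaging over $T$ and the seed gives $2/3\le(s+1)/t^k$. Take $t=\ell$ in Construction I and $t=\ell-2$ in Construction II.

*Part 3.* Consider a graph on $n$ vertices divided into $k$ groups. Under the hypothesis, no randomized algorithm decides in time $f(k)n^{o(k)}$ whether some transversal is a clique (Chen et al., 2006; Cygan et al., 2015, Chapter 14). Put $\varepsilon=3^{-k}n^{-2}$, and use Construction I with

$$R(b)=2^{-n}\Big(1+\varepsilon\sum_{uv}b_ub_v\Big),$$

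where the sum is over nonadjacent pairs in different groups. This distribution is easy to sample: select each such pair with probability $\varepsilon$ and no pair otherwise, then draw uniform signs subject to equality on the selected pair.

A transversal is free exactly when it is a clique, and each pair in the sum has covariance $\varepsilon$. If some transversal is a clique, Lemma 2 places the distribution in $\mathcal P(n,k,\varepsilon^2/64)$, and the blanket of every BNOC structure is such a clique. Running the learner for its time bound and checking its blanket would then decide the problem in time $f'(k)n^{o(k)}$ for a computable $f'$, a contradiction. ■
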